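\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Eventual convexity for non-separable chance constraints with skewed infinitely divisible random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the coefficients of a linear chance constraint are skewed, the shape of the distribution changes with the decision, and the classical convexity arguments fail. We show that eventual convexity can be read from the L\'evy measure. Suppose that this measure is $(\alpha+1)$-decreasing along rays for some $\alpha>1$ and satisfies two non-degeneracy conditions. Then the chance constraint is convex, and value-at-risk is subadditive, above a confidence level that does not depend on the dimension. Under a bound on the means, the same level works for joint constraints with any number of independent rows. The result covers stable and tempered stable vectors of index greater than one, skewed generalized hyperbolic (GH) vectors, and sums of independent vectors of these types. We also show that $\alpha=1$ is not enough and that no moment assumption can replace the monotonicity.
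\end{abstract}

\section{Introduction}

We study the chance constrained optimization problem with random coefficients
\begin{equation}\label{CCO}
\min c^\top x\ \text{ s.t. }\ \PP\bigl(x^\top\xi^i\le d_i,\ i=1,\dots,m\bigr)\ge p,\ x\in X,
\end{equation}
where $X\subseteq\R^N$ is convex and the rows $\xi^1,\dots,\xi^m$ are independent random vectors. The coordinates within a row may be dependent. For a single row $\xi$, the constraint reads $q_p(x)\le d$, where
\[
q_p(x):=\inf\{t:\PP(x^\top\xi\le t)\ge p\}
\]
is the value-at-risk of $x^\top\xi$. As $q_p$ is positively homogeneous, it is convex exactly when it is subadditive.

Such models go back to Charnes and Cooper \cite{CC}. Pr\'ekopa's log-concavity theory \cite{Pre} does not apply directly, since $x^\top\xi$ is not jointly quasi-convex. Nevertheless, $q_p$ is convex for $p\ge1/2$ when $\xi$ is Gaussian \cite{Kat}, elliptical \cite{Hen}, or symmetric and log-concave \cite{LLS}. Henrion and Strugarek \cite{HS} studied \emph{eventual convexity}, that is, convexity for all $p$ above some $p^*<1$. Their tool was the notion of an $r$-decreasing density $f$, for which $t^rf(t)$ decreases for large $t$. They applied it to separable constraints and to independent Gaussian rows. Van Ackooij and Malick \cite{AM} treated nonlinear constraints with elliptical vectors.

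These results on random coefficients all use symmetry. Zhang and Lisser \cite{ZL26} determined when skewed GH densities are $r$-decreasing and deduced eventual convexity for separable constraints. They also pointed out the obstacle in the non-separable case: after standardization, the skewness of $x^\top\xi$ still depends on $x$. Normal mean-variance mixture rows were studied in \cite{NL,ZL25} under additional assumptions. The basic cases in \cite{ZL25} are a skewness vector orthogonal to the decisions and a bounded mixing variable.

In risk management, Dan\'ielsson et al.\ \cite{Dan} proved tail subadditivity for a fixed pair of regularly varying risks. Gach and Hochgerner \cite{GH} obtained tail convexity for two log-normal risks. Ibragimov \cite{Ibr} compared diversified portfolios of stable risks, and Liu and Mao \cite{LM} studied diversification of infinitely divisible risks through their L\'evy measures. For optimization one needs a single level that gives convexity over all decisions, preferably independent of $N$.

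In this paper, we obtain such a level by imposing the decreasing property on the L\'evy measure instead of the density. In this form it is preserved by linear maps and by independent sums. Our first contribution is to show that it makes the function $f_{x^\top\xi}(t)\,\E[(y^\top\xi)^2\mid x^\top\xi=t]$ decrease in the tail, uniformly in $x$ and $y$ (Theorem \ref{thm:decr}). From this we derive eventual convexity of \eqref{CCO} with a threshold independent of $N$ and $m$ (Theorem \ref{thm:main}). For stable and tempered stable vectors of index $\alpha\in(1,2)$, the threshold depends on $\alpha$ alone, whatever the skewness and the dependence. The theorem also applies to linear combinations of independent GH variables and to multi-factor GH models, whose densities have no closed form. The threshold is uniform, but we do not compute it.

Section \ref{sec:prelim} introduces the class of distributions. Section \ref{sec:decr} proves the decreasing property, and Section \ref{sec:conv} deduces eventual convexity. Applications and counterexamples follow in Section \ref{sec:appl}.

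\section{Fundamentals of infinitely divisible distributions}\label{sec:prelim}

\begin{definition}
An integrable random vector $\xi$ in $\R^N$ is \textbf{infinitely divisible} with mean $\mu$, Gaussian covariance $\Sigma$ and L\'evy measure $\nu$ if
\[
\log\E e^{i\omega^\top\xi}=i\omega^\top\mu-\tfrac12\omega^\top\Sigma\omega+\int\bigl(e^{i\omega^\top z}-1-i\omega^\top z\bigr)\nu(dz).
\]
\end{definition}

\begin{definition}\label{def:class}
Let $\alpha>1$, $\delta\in(0,1]$ and $K\ge1$. An infinitely divisible vector of any dimension belongs to the \textbf{class} $\cD(\alpha,\delta,K)$ if there is a compact convex set $B=-B$, possibly $\{0\}$, with support function $b(x):=\max_{z\in B}x^\top z$, such that for all $\lambda\ge1$ and all Borel sets $A$:
\begin{itemize}
\item[(D1)] $\nu(\lambda A)\le\lambda^{-\alpha}\nu(A)$ if $A\cap B=\emptyset$;
\item[(D2)] $\nu(\lambda A)\le K\lambda^{-\delta}\nu(A)$;
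\item[(D3)] $\nu\{z:x^\top z\ge b(x)/K\}\ge1/K$ for every $x$ with $b(x)>0$.
\end{itemize}
For joint constraints we also use the following bound on the mean, with the same $B$:
\begin{itemize}
\item[(D4)] $(x^\top\mu)^2\le(\alpha-1)\bigl(x^\top\Sigma x+\int_B(x^\top z)_+^2\,\nu(dz)\bigr)$ for every $x$.
\end{itemize}
\end{definition}

The main condition is (D1). For a L\'evy density $n$ on $\R$, it says that $|t|^{\alpha+1}n(t)$ is non-increasing in $|t|$ for large $|t|$. This is the non-strict form of the $(\alpha+1)$-decreasing property of \cite{HS}. With $B=\{0\}$, it is $\alpha$-selfdecomposability \cite{MU}, and it implies (D2) and (D3). Condition (D2) is a weak scaling condition on the small jumps, in the spirit of \cite{BGR}. Condition (D3) asks for jumps in every direction at the scale of $B$. Condition (D4) holds for all centered vectors.

We use (D1) and (D2) in the form
\begin{equation}\label{intform}
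\int F(z/\lambda)\,\nu(dz)\le\lambda^{-\alpha}\!\int F\,d\nu\ \ (F=0\text{ on }B),\qquad
\int F(z/\lambda)\,\nu(dz)\le K\lambda^{-\delta}\!\int F\,d\nu,
\end{equation}
for $F\ge0$. Both inequalities persist when $\nu$ is multiplied by a non-negative function that is non-increasing along rays. By (D2), a cone of finite $\nu$-measure is $\nu$-null.

\begin{proposition}\label{prop:closed}
The class $\cD(\alpha,\delta,K)$ is closed under affine maps and under sums of independent vectors. Linear maps preserve (D4).
\end{proposition}

\begin{proof}
For a linear map $\Pi$, the L\'evy measure of $\Pi\xi$ is $\nu\circ\Pi^{-1}$ away from the origin, and all four conditions hold with the set $\Pi B$. Translations do not change $\nu$. For an independent sum, the L\'evy measures add. We take the convex hull of the two sets $B$, whose support function is the maximum of the two support functions.
\end{proof}

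\begin{proposition}\label{prop:facts}
The following facts are known.
\begin{enumerate}
\item[(1)] \cite{Sato} If $\nu$ has bounded support, then $\xi$ has all exponential moments and covariance $\Sigma+\int zz^\top\nu(dz)$. Its law tilted by $e^{u^\top z}$ is infinitely divisible, with the same $\Sigma$ and L\'evy measure $e^{u^\top z}\nu(dz)$.
\item[(2)] \cite{AH} If $\xi$ is real with finite variance and $g$ is Lipschitz, then
$\Cov(\xi,g(\xi))=\Sigma\,\E g'(\xi)+\int z\,\E[g(\xi+z)-g(\xi)]\,\nu(dz)$.
\item[(3)] (Mecke's formula \cite{LP}) If $J$ is the sum of the points $z^j$ of a Poisson process with finite intensity $\nu$, then $\E\sum_jF(z^j,J)=\int\E F(z,J+z)\,\nu(dz)$ for non-negative or integrable $F$.
\item[(4)] (Sharpe \cite{Sha}) Suppose that every positive power of the modulus of the characteristic function of an infinitely divisible law on $\R$ is integrable. Then the zero set of its continuous density is empty or a closed half-line.
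\end{enumerate}
\end{proposition}

\section{Decreasing property of conditional second moments}\label{sec:decr}

Throughout this section, $\xi=(\xi_1,\xi_2)\in\cD(\alpha,\delta,K)$ satisfies (D4) and is \emph{regular}, meaning that $\Sigma$ is positive definite and $\nu$ has bounded support. Its density $f_\xi$ is then a Schwartz function. We show that
\begin{equation}\label{defh}
h(t):=\int z_2^2f_\xi(t,z_2)\,dz_2=f_{\xi_1}(t)\,\E[\xi_2^2\mid\xi_1=t]
\end{equation}
is non-increasing for large $t$. \emph{The positive constants $c,C$ depend only on $(\alpha,\delta,K)$, and all limits are uniform over such $\xi$.}

The plan is to split off the large jumps. Dilating them gives an inequality for every non-negative test function (Lemma \ref{lem:dilate}). Estimates for the remaining part of $\xi$ then allow us to build a test function that proves $h'\le0$.

\subsection{Splitting off the large jumps}

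Fix $0<\eta\le\min\{1/4,(\alpha-1)/2\}$, depending only on $\alpha$, so small that
\[
\gamma_0:=\alpha-1-5\eta-\tfrac23D^2>0,\qquad\text{where } D:=\sqrt{\alpha-1}+\frac{2\sqrt2\,\eta}{\alpha-1}.
\]
Let $b:=b(e_1)$ and $r_\pm:=\inf\{r>b:\nu(\pm z_1>r)\le1\}$. If $r_\pm=0$, the half-plane $\{\pm z_1>0\}$ has finite measure and hence is null. If $r_\pm>0$, then $\nu(\pm z_1\ge r_\pm/K)\ge1/K$. This follows from (D3) when $r_\pm=b$, and from $\nu(\pm z_1\ge r_\pm)\ge1$ otherwise.

Let $O$ be the union of the half-planes $\{\pm z_1>r_\pm\}$ with $r_\pm>0$. Then $O\cap B=\emptyset$ and $\nu(O)\le2$. On $O$, put $\rho(z):=\log(|z_1|/r_\pm)$ and $\kappa:=\min\{1,\eta\rho\}$. Put $\kappa:=0$ elsewhere, and
\[
\nu_J:=\kappa\nu,\qquad\nu_0:=(1-\kappa)\nu.
\]
We write $\xi=(U,V)+J$ with independent terms. Here $J$ is the sum of the points of a Poisson process of intensity $\nu_J$. The pair $(U,V)$ has Gaussian covariance $\Sigma$ and L\'evy measure $\nu_0$, which satisfies \eqref{intform}.

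Let $F\ge0$ be integrable on $O$ and positively homogeneous of degree $0$ or $1$. By \eqref{intform}, $\int_{\rho>y}F\,d\nu\le e^{-(\alpha-1)y}\int_OF\,d\nu$ for $y\ge0$. Integrating in $y$ gives $\int F\,d\nu_J\le\frac{\eta}{\alpha-1}\int_OF\,d\nu$, and therefore
\begin{equation}\label{smallJ}
\int F\,d\nu_J\le\frac{2\eta}{\alpha-1}\int_OF\,d\nu_0\le\int_OF\,d\nu_0.
\end{equation}
Taking for $F$ the indicator of $\{\pm z_1>0\}$, we obtain
\begin{equation}\label{active}
\nu_0(\pm z_1\ge r_\pm/K)\ge1/(2K)\qquad\text{if }r_\pm>0.
\end{equation}
We rescale the coordinates so that $\Var U=\Var V=1$. Then \eqref{active} gives $r_\pm^2\le2K^3$, so
\[
|z_1|\le R:=e^{1/\eta}\sqrt{2K^3}\qquad\nu_0\text{-almost everywhere}.
\]
Let $\ell$ be a linear form on $\R^2$. Inside expectations, $\ell$ stands for $\ell(U,V)$. The mean of $(U,V)$ is $\mu-\int z\,d\nu_J$, and $\nu_0=\nu$ on $B$. Thus (D4), \eqref{smallJ} with $F=|\ell|$ or $F=(z_1)_+$, and the Cauchy--Schwarz inequality yield
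\begin{equation}\label{mean}
|\E\ell|\le D\sqrt{\Var\ell},\qquad\E U\ge-D\tau,\quad\text{where }\tau^2:=\Sigma_{11}+\int(z_1)_+^2\,d\nu_0.
\end{equation}

For a polynomial $Z$ in $(U,V)$, write $\langle Z\rangle_w:=f_U(w)\,\E[Z\mid U=w]$. Set
\[
H(w,y):=\langle(V+y)^2\rangle_w,\qquad\text{so that}\qquad h(t)=\E H(t-J_1,J_2).
\]
For functions $\Phi(w,y)$, with subscripts denoting partial derivatives, define
\[
\cA\Phi:=-w\Phi_w-y\Phi_y+(\alpha-\eta)\Phi-\eta\int_O\Phi(w-z_1,y+z_2)\,\nu_0(dz).
\]

\begin{lemma}\label{lem:dilate}
Let $\Phi\ge0$ be $C^1$, with $\Phi$ and $\nabla\Phi$ of polynomial growth. Let $n$ be the number of points in $J$. Then
\[
-t\,\E\Phi_w(t-J_1,J_2)\ge\E(\cA\Phi)(t-J_1,J_2)-\alpha\,\Phi(t,0)\,\PP(n=0).
\]
\end{lemma}

\begin{proof}
Put $F(z):=\Phi(t-z_1,z_2)$ and $G(z):=\E F(J+z)\ge0$. By \eqref{intform},
\[
\int_O\bigl[(\kappa G)(z)-(\kappa G)(z/\lambda)\bigr]\nu(dz)\ge(1-\lambda^{-\alpha})\int G\,d\nu_J.
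\]
Note that $0\le\kappa(z)-\kappa(z/\lambda)\le\eta\log\lambda$. Dividing by $\log\lambda$ and letting $\lambda\downarrow1$, we get
\[
\int z^\top\nabla G\,d\nu_J\ge\alpha\int G\,d\nu_J-\eta\int_OG\,d\nu=(\alpha-\eta)\int G\,d\nu_J-\eta\int_OG\,d\nu_0.
\]
By Mecke's formula, the left-hand side is $\E[J^\top\nabla F(J)]$, and
$\int G\,d\nu_J=\E[nF(J)]\ge\E F(J)-F(0)\PP(n=0)$. Finally, $J^\top\nabla F(J)=-t\Phi_w+w\Phi_w+y\Phi_y$ at $(w,y)=(t-J_1,J_2)$.
\end{proof}

\subsection{Estimates in the central range}

We write $\E_u$, $\Var_u$ and $\Cov_u$ for the law of $(U,V)$ tilted by $e^{uU}$. Its L\'evy measure is $\nu_u:=e^{uz_1}\nu_0$. Regarding $\Sigma$ as a bilinear form, put
\[
\Theta_\ell(r):=\Sigma(\ell,\ell)+\int_{|z_1|\le r}\ell^2\,d\nu_0,
\]
and write $\Theta$ when $\ell=z_1$. By \eqref{intform},
\begin{equation}\label{doubling}
\Theta_\ell(\lambda r)\le K\lambda^{2-\delta}\Theta_\ell(r),\qquad\lambda\ge1.
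\end{equation}
Since $\Theta(R)=1$, we have $\omega^2\Theta(1/\omega)\ge c\,\omega^\delta$ for $\omega\ge1$.

Let $\hat U:=U-\E_uU$, $\hat\ell:=\ell-\E_u\ell$ and $\E_ue^{i\omega\hat U}=e^{-\Psi(\omega)}$. Then
$\re\Psi(\omega)=\frac12\Sigma_{11}\omega^2+\int(1-\cos\omega z_1)\,d\nu_u$. Restricting the integral to $|\omega z_1|\le1$ gives
\begin{equation}\label{decay}
\re\Psi(\omega)\ge c|\omega|^\delta\qquad\text{for }|\omega|\ge\max\{1,|u|\}.
\end{equation}
Differentiating the joint characteristic function gives
\begin{equation}\label{fourier}
\E_u[\hat\ell e^{i\omega\hat U}]=A_1e^{-\Psi},\qquad\E_u[\hat\ell^2e^{i\omega\hat U}]=(A_2+A_1^2)e^{-\Psi},
\end{equation}
where
\[
A_1(\omega):=i\omega\Sigma(z_1,\ell)+\int\ell\,(e^{i\omega z_1}-1)\,d\nu_u,\qquad A_2(\omega):=\Sigma(\ell,\ell)+\int\ell^2e^{i\omega z_1}\,d\nu_u.
\]
We have $|A_1|^2\le\omega^2\Var_uU\,\Var_u\ell$ and $|A_2|\le\Var_u\ell$.

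Let $(U',V')$ be the infinitely divisible pair such that $(U,V)$ is distributed as the sum of three independent copies of it.

\begin{lemma}\label{lem:basic}
The following assertions hold for $(U,V)$, and also for $(U',V')$.
\begin{enumerate}
\item[(a)] For every affine function $Z$ of the pair and $k\le2$, $|\partial_w^k\langle Z^2\rangle_w|\le Ce^{-2|w|}\E Z^2$.
\item[(b)] $\E_uU\to\pm\infty$ as $u\to\pm\infty$.
\item[(c)] For every $L$, $f_U\ge c_L>0$ on $[-L,L]$, where $c_L$ depends only on $L,\alpha,\delta,K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is the same for both pairs. Since $|z_1|\le R$ and $|\E U|\le D$, for each $u$ the moment $\E e^{uU}$ is bounded above and below uniformly in $\xi$.

(a) For $u=\pm2$ we have $(\E_uZ)^2+\Var_uZ\le C\E Z^2$. By \eqref{decay} and \eqref{fourier}, the Fourier transform of $e^{uw}\langle Z^2\rangle_w$ is bounded by $C(1+\omega^2)e^{-c|\omega|^\delta}\E Z^2$. Fourier inversion gives the claim.

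(b) Let $u\ge1$, the other sign being symmetric. We have
\begin{equation}\label{tiltmean}
\E_uU-\E U=\Sigma_{11}u+\int z_1(e^{uz_1}-1)\,d\nu_0.
\end{equation}
The integrand is at least $\frac12|z_1|\min\{1,u|z_1|\}$, and at least $uz_1^2$ for $z_1>0$. Put $a:=u^{-1/3}$. If $b\ge a$, then \eqref{active} bounds \eqref{tiltmean} below by $cu^{1/3}$. If $\Theta(\sqrt a)\ge1/2$, then \eqref{tiltmean} is at least $a^{-1/2}/4$. In the remaining case, $b<a$ and $\int_{|z_1|>\sqrt a}|z_1|\,d\nu_0\ge1/(2R)$. The first inequality in \eqref{intform}, with $\lambda=a^{-1/2}$, then gives
\[
\int_{|z_1|>a}|z_1|\,d\nu_0\ge a^{-(\alpha-1)/2}/(2R).
\]
All three lower bounds tend to infinity.

(c) Suppose that $\min_{[-L,L]}f_U\to0$ along a sequence of admissible laws. A subsequence converges weakly to an infinitely divisible law. By \eqref{decay}, the densities converge uniformly, and Proposition \ref{prop:facts} (4) applies to the limit. The tilted means also converge, so by (b) the limit law is unbounded on both sides. Its density therefore has no zeros, a contradiction.
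\end{proof}

The form $Z\mapsto\langle Z^2\rangle_w$ vanishes at $Z=U-w$. The next lemma shows that this is its only degeneracy. The proof is a stability argument for Cauchy's functional equation.

\begin{lemma}\label{lem:gap}
For $|w|\le L$ and every affine function $Z$ of $(U,V)$,
\[
\langle Z^2\rangle_w\ge c_L\min_{\beta\in\R}\E\bigl(Z-\beta(U-w)\bigr)^2.
\]
\end{lemma}

\begin{proof}
Here constants may depend on $L$. Put $E:=\langle Z^2\rangle_w$, and write $(U,Z)$ as a sum of three independent copies of $(U',Z')$. Let $f$ be the density of $U'$, and set
\[
g(a):=\E[Z'\mid U'=a],\quad k(a):=\Var(Z'\mid U'=a),\quad\Delta(a,s):=g(a)+g(s)+g(w-a-s).
\]
Conditioning on the three copies of $U'$ gives
\[
E\ge\iint f(a)f(s)f(w-a-s)\bigl(\Delta(a,s)^2+k(a)\bigr)\,da\,ds.
\]
By Lemma \ref{lem:basic} (a), there is a constant $L'$ such that
\begin{equation}\label{local}
\E Y^2\le2\,\E[Y^2;|U'|\le L']\quad\text{for every affine function $Y$ of $(U',V')$}.
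\end{equation}
By Lemma \ref{lem:basic} (c), $\iint_{[-L'-2,L'+2]^2}\Delta^2+\int_{-L'}^{L'}k\le CE$.

Fix a smooth probability density $j$ supported in $[-1,1]$, and let
$\bar g(a):=\iint g(w-a-s-s')j(s)j(s')\,ds\,ds'$. Since $\int j'=0$, we have
\begin{align*}
\bar g''(a)&=\iint\Delta(a+s',s)j'(s)j'(s')\,ds\,ds',\\
g(a)+\bar g(a)+\text{const}&=\int\Delta(a,s)(j*j)(s)\,ds.
\end{align*}
The first identity shows that $\bar g$ is within $C\sqrt E$ of an affine function on $[-L',L']$. The second then provides $\beta,\beta_0$ with $\int_{-L'}^{L'}(g(a)-\beta a-\beta_0)^2da\le CE$. As $f\le C$, \eqref{local} gives $\E(Z'-\beta U'-\beta_0)^2\le CE$.

Summing the three copies, we see that $Y:=Z-\beta U-3\beta_0$ satisfies $\E Y^2\le CE$. Moreover,
\[
f_U(w)(\beta w+3\beta_0)^2=\langle(Z-Y)^2\rangle_w\le2E+2\langle Y^2\rangle_w\le CE.
\]
The claim follows because $Z-\beta(U-w)=Y+\beta w+3\beta_0$.
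\end{proof}

The functions of $(w,y)$ below are polynomials of degree at most two in $y$. A bound by a multiple of $1+y^2$ therefore passes from $\Phi$ to $y\Phi_y$. In particular, Lemma \ref{lem:basic} (a) gives $|\cA H|\le C(1+|w|)e^{-2|w|}(1+y^2)$. Define
\[
I(w,y):=\int_w^\infty\cA H(s,y)\,ds,\qquad I_\infty(y):=I(-\infty,y).
\]
For all $w$ and $y$, we then have $|I_\infty|\le C(1+y^2)$ and
\begin{equation}\label{left}
|\cA H|+|I-I_\infty|+|\cA(I-I_\infty)|\le Ce^w(1+y^2).
\end{equation}

\begin{lemma}\label{lem:central}
We have $I_\infty\ge c(1+y^2)$. For every $L$, there are $C_L,c_L>0$ such that
\[
C_LH(w,y)+I(w,y)\ge c_L(1+y^2)\qquad\text{for all }w\le L,\ y\in\R.
\]
\end{lemma}

\begin{proof}
For an affine function $Z$ of $(U,V)$ with linear part $\ell$, consider the quadratic form
\[
Q_w(Z):=\E\bigl[(\alpha-\eta-1)Z^2+2Z\ell(U,V);\,U>w\bigr]-\eta\int_O\E\bigl[(Z+\ell(z))^2;\,U+z_1>w\bigr]\nu_0(dz).
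\]
By \eqref{mean}, $|Q_w(Z)|\le C\E Z^2$. Integration by parts gives
\begin{equation}\label{IQ}
I(w,y)=wH(w,y)+Q_w(V+y).
\end{equation}
For $Z=V+y$, \eqref{mean} yields $2\E[ZV]=2+2\E Z\,\E V\ge\frac12-\frac23D^2\E Z^2$. Also $\int_O\E(Z+z_2)^2d\nu_0\le4\E Z^2+2$. Hence
\[
I_\infty(y)\ge\gamma_0\E(V+y)^2\ge c(1+y^2).
\]
By \eqref{left}, the second assertion holds for sufficiently negative $w$. After enlarging $L$, it remains to treat $|w|\le L$.

We first evaluate $Q_w$ in the degenerate direction. Put $P:=(U-w)_+$, $P_z:=(U+z_1-w)_+$ and $\mathcal C:=\Cov(U,P)$. By Proposition \ref{prop:facts} (2),
\[
\mathcal C=\Sigma_{11}\PP(U>w)+\int z_1\E[P_z-P]\,d\nu_0\ge\tau^2\,\PP(U>w),
\]
and the integrand is non-negative. Since $P_z^2\le2P^2+2z_1(P_z-P)$, we have $\int_O\E P_z^2\,d\nu_0\le4\E P^2+2\mathcal C$. By \eqref{mean},
\[
2\E[UP]=2\mathcal C+2\E U\,\E P\ge2\mathcal C-2D\tau\sqrt{\PP(U>w)\,\E P^2}\ge\tfrac12\mathcal C-\tfrac23D^2\E P^2.
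\]
Therefore $Q_w(U-w)\ge\gamma_0\E P^2\ge c_L$, by Lemma \ref{lem:basic} (c).

Now write $V+y=\beta(U-w)+Y$ with $\E Y^2$ minimal. Since $Q_w$ is bounded, $Q_w(V+y)\ge c_L\beta^2-C_L\E Y^2$. Lemma \ref{lem:gap} gives $H\ge c_L\E Y^2$. By \eqref{IQ}, adding a large multiple of $H$ to $I$ gives at least $c_L(\beta^2+\E Y^2)$, which dominates a multiple of $1+y^2$.
\end{proof}

\subsection{Estimates in the tail}

The next lemma uses the classical saddle point method. The difficulty is to make it uniform in $\xi$ and in $y$.

\begin{lemma}\label{lem:tail}
For every $\Lambda>0$ there is $w_0>0$, depending only on $\Lambda,\alpha,\delta,K$, such that $\cA H\ge\Lambda H$ and $\cA^2H\ge\Lambda\cA H$ for all $w\ge w_0$ and $y\in\R$.
\end{lemma}

\begin{proof}
Let $w\to\infty$. By Lemma \ref{lem:basic} (b), we can choose $u$ with $\E_uU=w$. Then $u\to\infty$, because \eqref{tiltmean} is at most $ue^{uR}$. Choose $\beta$ so that $\ell:=z_2-\beta z_1$ satisfies $\Cov_u(U,\ell)=0$, and put
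\[
\sigma^2:=\Var_uU,\qquad v:=\Var_u\ell>0,\qquad\bar m:=\E_u\ell,\qquad\theta:=1+ue^{1/\eta}r_+,\qquad d:=\theta/u.
\]
Note that $z_1\le d$ on the support of $\nu_0$.

\emph{Step 1: the tilted jumps are small.} We have $(u\sigma)^2\ge e^{-1}u^2\Theta(1/u)\ge cu^\delta$. By \eqref{active}, also $(u\sigma)^2\ge c(ur_+)^2e^{ur_+/K}$. Using the first bound when $ur_+\le u^{\delta/16}$ and the second otherwise, we get
\begin{equation}\label{large}
u\sigma/\theta^4\to\infty,\qquad\text{and in particular}\qquad d/\sigma\to0.
\end{equation}
For any linear form $\ell'$ and $s\ge1$, \eqref{doubling} gives
\begin{equation}\label{negative}
\int_{z_1<0}\ell'^2(1+s^2z_1^2)e^{sz_1}d\nu_0\le\sum_{k\ge1}(1+k^2)e^{1-k}\Theta_{\ell'}(k/s)\le C\Theta_{\ell'}(1/s).
\end{equation}
Since $\Theta_{\ell'}(1/u)\le e\Var_u\ell'$, it follows that
\begin{equation}\label{lindeberg}
\int\ell'^2z_1^2\,d\nu_u\le Cd^2\Var_u\ell'.
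\end{equation}

\emph{Step 2: a local limit theorem.} By \eqref{lindeberg} with $\ell'=z_1$, there is $c_1\in(0,1]$ such that $\re\Psi(\omega)\ge\omega^2\sigma^2/4$ for $0\le\omega\le c_1/d$.

For $s\in[1-1/\theta,1]$ we have $e^{uz_1}\le e\cdot e^{usz_1}$, so \eqref{intform} gives $\re\Psi(s\omega)\le eK\re\Psi(\omega)$. The function $\sqrt{\re\Psi}$ is even and subadditive. Writing $\omega'=\omega-s\omega$, we obtain $\re\Psi(\omega')\le C\re\Psi(\omega)$ for $0\le\omega'\le\omega/\theta$. With $\omega'=c_1/(d\theta)$ and \eqref{large}, this yields
\[
\re\Psi(\omega)\ge c(u\sigma)^2/\theta^4\ge c\,u\sigma\qquad\text{for }\omega\ge c_1/d.
\]
If $\omega\le u$, the right-hand side is at least $c\,\omega\sigma$. If $\omega\ge u$, we take the geometric mean of this bound and \eqref{decay}. Altogether,
\begin{equation}\label{dominated}
\re\Psi(\omega/\sigma)\ge c|\omega|^{\delta/2}\qquad\text{for }|\omega|\ge1.
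\end{equation}
Taylor's formula, \eqref{lindeberg} and $\Cov_u(U,\ell)=0$ give
\[
\Bigl|\Psi\Bigl(\frac\omega\sigma\Bigr)-\frac{\omega^2}2\Bigr|\le C|\omega|^3\frac d\sigma,\qquad
\frac{|A_1(\omega/\sigma)|}{\sqrt v}\le C\omega^2\frac d\sigma,\qquad
\Bigl|\frac{A_2(\omega/\sigma)}v-1\Bigr|\le C|\omega|\frac d\sigma.
\]
For $j=0,1,2$, let $G_j(\zeta)$ be the density of the signed measure $\E_u[(\hat\ell/\sqrt v)^j;\,\hat U/\sigma\in d\zeta]$. By \eqref{fourier}, \eqref{dominated} and Fourier inversion, $G_0$ and $G_2$ tend to the standard normal density and $G_1$ tends to $0$. The convergence is uniform on $\R$, together with the first two derivatives.

\emph{Step 3: three error terms.} We claim that
\begin{equation}\label{errors}
\sigma=o(w),\qquad\nu_u(O)=o(uw),\qquad|\bar m|=o(uw\sqrt v).
\end{equation}
By \eqref{tiltmean}, $\sigma^2\le1+R(w+D)$. For any $L\ge1$, splitting at $uz_1=L$ gives $\nu_u(O)\le2e^L+2u(w+D)/L$. This proves the first two claims.

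For $0\le s\le u$, the Gaussian part and the jumps with $z_1\ge0$ contribute at most $v$ to $\Var_s\ell$. By \eqref{negative} and $|z_1|\le R$, the other jumps contribute at most $C\Theta_\ell(1/(1+s))$. Thus \eqref{doubling} gives $\Var_s\ell\le Cu^2v/(1+s)^2$. We have $\bar m=\E\ell+\int_0^u\Cov_s(U,\ell)\,ds$ and $\int_0^u\Var_sU\,ds=w-\E U$. Hence
\[
|\bar m|\le D\sqrt{\Var\ell}+\Bigl((w+D)\int_0^u\Var_s\ell\,ds\Bigr)^{1/2}\le Cu\sqrt{wv}.
\]

\emph{Step 4: the action of $\cA$.} Keep $u$ fixed. For a point $(w',y)$, use the coordinates $\zeta:=(w'-w)/\sigma$ and $a:=(y+\beta w'+\bar m)/\sqrt v$. Then
\[
H(w',y)=\frac v\sigma\,\E[e^{uU}]\,e^{-uw'}G(\zeta,a),\qquad G:=G_0a^2+2G_1a+G_2.
\]
For any $F(\zeta,a)$ of degree at most two in $a$, we have $\cA(e^{-uw'}F)=uw\,e^{-uw'}\mathcal BF$, where
\begin{align*}
uw\,\mathcal BF={}&\bigl(u(w+\sigma\zeta)+\alpha-\eta\bigr)F-\frac{w+\sigma\zeta}\sigma F_\zeta-\Bigl(a-\frac{\bar m}{\sqrt v}\Bigr)F_a\\
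&-\eta\int_OF\Bigl(\zeta-\frac{z_1}\sigma,\,a+\frac{\ell(z)}{\sqrt v}\Bigr)\nu_u(dz).
\end{align*}
Let $\|F\|_k$ be the largest absolute value, on $|\sigma\zeta|\le kR$, of the three coefficients of $F$ and their derivatives up to order $k$. Since $\int\ell^2d\nu_u\le v$, for $k=0,1$ we have
\[
\|\mathcal BF-F\|_k\le C\Bigl(\frac{1+\sigma}w+\frac1{u\sigma}+\frac{1+|\bar m|/\sqrt v+\nu_u(O)}{uw}\Bigr)\|F\|_{k+1}.
\]
The bracket tends to $0$ by \eqref{large} and \eqref{errors}, and $\|G\|_2\le C$. Evaluating at $\zeta=0$, we conclude that
\[
\cA^kH(w,y)=(uw)^k\,\frac v\sigma\,\E[e^{uU}]\,e^{-uw}\,\frac{1+a^2}{\sqrt{2\pi}}\,(1+o(1)),\qquad k=0,1,2,
\]
uniformly in $y$. Since $uw\to\infty$, the lemma follows.
\end{proof}

\subsection{The decreasing property}

\begin{theorem}\label{thm:decr}
There are $T>0$ and $\varepsilon^*\in(0,1)$, depending only on $(\alpha,\delta,K)$, with the following property. Let $(\xi_1,\xi_2)\in\cD(\alpha,\delta,K)$ be regular and satisfy (D4), and let $s:=\E|\xi_1-\mu_1|$. Then the function $h$ in \eqref{defh} satisfies $h'(t)\le0$ for all $t\ge Ts$, and $\PP(\xi_1>2Ts)\ge\varepsilon^*$.
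\end{theorem}

\begin{proof}
The statement is invariant under rescaling of the coordinates, so we keep the above normalization. Take $w_0$ from Lemma \ref{lem:tail} with $\Lambda=\alpha+1$. Since $\partial_w\cA=(\cA-1)\partial_w$, we have $\cA I=\int_w^\infty(\cA-1)\cA H$. Hence
\begin{equation}\label{right}
\cA H\ge0\quad\text{and}\quad\cA I\ge\alpha I\ge0\qquad\text{for }w\ge w_0.
\end{equation}
By Lemma \ref{lem:central} and \eqref{left}, there are $C_1,C_2,c>0$ with
\[
C_1H+I\ge\max\{c,1-C_2e^w\}\,I_\infty\qquad\text{for }w\le w_0+1.
\]
Fix a $C^1$ function $S:\R\to[0,1]$, depending only on these constants, such that:
\begin{itemize}
\item $S(w)\le\max\{c,1-C_2e^w\}$ everywhere, and $S'<0$ on $(-\infty,w_0+1)$;
\item $S(w)=1-C_2e^w$ near $-\infty$;
\item $S(w)$ is a positive multiple of $(w_0+1-w)_+^2$ on $[w_0,\infty)$.
\end{itemize}
For $\varepsilon>0$ and $t\ge C_1$, define the test function
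\[
\Phi:=(1+\varepsilon)H+\Gamma/t,\qquad\Gamma(w,y):=I(w,y)-S(w)I_\infty(y).
\]
By construction, $t\Phi\ge C_1H+\Gamma\ge0$. Since $\Gamma_w=-\cA H+|S'|I_\infty$, Lemma \ref{lem:dilate} gives
\begin{equation}\label{final}
-(1+\varepsilon)\,t\,h'(t)\ge\E\,\Xi(t-J_1,J_2)-\alpha\,\Phi(t,0)\,\PP(n=0),
\end{equation}
where
\[
\Xi:=\varepsilon\cA H+|S'|I_\infty+\cA\Gamma/t.
\]

For $w\le w_0$, we have $|S'|I_\infty\ge ce^w(1+y^2)$. Write $\Gamma=(I-I_\infty)+(1-S)I_\infty$. The function $\cA((1-S)I_\infty)$ differs from $wS'I_\infty$ by at most $Ce^w(1+y^2)$, and $wS'\ge0$ for $w\le0$. With \eqref{left}, this gives $\cA\Gamma\ge-Ce^w(1+y^2)$. Thus
\[
\Xi\ge(c-C\varepsilon-C/t)\,e^w(1+y^2).
\]
We fix $\varepsilon$ so small that this is non-negative for all large $t$.

For $w\ge w_0$, we have $S\le|S'|$, and both vanish beyond $w_0+1$. The integral term in $-\cA(SI_\infty)$ is non-negative, so $-\cA(SI_\infty)\ge-C|S'|(1+y^2)$. By \eqref{right}, for large $t$,
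\[
\Xi\ge\varepsilon\cA H+\alpha I/t\ge0.
\]
For large $t$ we also have $S(t)=0$ and, by Lemma \ref{lem:tail}, $\varepsilon\cA H(t,0)\ge\alpha(1+\varepsilon)H(t,0)$. Hence $\Xi(t,0)\ge\alpha\Phi(t,0)$.

As $\Xi\ge0$ everywhere, the expectation in \eqref{final} is at least $\Xi(t,0)\PP(n=0)$. Therefore $h'(t)\le0$ for all $t\ge t_0$, where $t_0=t_0(\alpha,\delta,K)$.

Finally, $s\ge\E|U-\E U|\ge c$ because $f_U\le C$, and $s\le1+2\int|z_1|\,d\nu_J\le C$ by \eqref{smallJ}. We take $T:=t_0/c$. Then $\PP(\xi_1>2Ts)\ge e^{-2}\PP(U>2TC)$, which is bounded below by Lemma \ref{lem:basic} (c).
\end{proof}

\section{Eventual convexity for non-separable chance constraints}\label{sec:conv}

We now remove the regularity assumption and return to arbitrary dimension. Let $M(p)$ be the feasible set of \eqref{CCO}.

\begin{theorem}\label{thm:main}
For every $\alpha>1$, $\delta\in(0,1]$ and $K\ge1$, there is $p^*=p^*(\alpha,\delta,K)<1$ such that the following assertions hold for all $N$, all $m$ and all $p\in(p^*,1)$.
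\begin{enumerate}
\item[(a)] If $\xi\in\cD(\alpha,\delta,K)$, then $q_p$ is convex on $\R^N$. Equivalently, $\{(x,d):\PP(x^\top\xi\le d)\ge p\}$ is a convex cone.
\item[(b)] If $\xi^1,\dots,\xi^m\in\cD(\alpha,\delta,K)$ are independent and satisfy (D4), and all $d_i>0$, then $M(p)$ is convex. Moreover, $\sum_i\log\PP(x^\top\xi^i\le d_i)$ is concave on $M(p)$.
\end{enumerate}
In both assertions, it suffices that membership in the class, and (D4) where required, hold for every linear image in $\R^2$ of each vector.
\end{theorem}

\begin{proof}
Take $T$ and $\varepsilon^*$ from Theorem \ref{thm:decr} for $(\alpha,\delta,2K)$, and set $p^*:=1-\varepsilon^*$. For $\xi\in\cD(\alpha,\delta,K)$ satisfying (D4), put
\[
\varphi(x):=\PP(x^\top\xi>1),\qquad s(x):=\E|x^\top(\xi-\mu)|,\qquad\Omega:=\{x:Ts(x)<1\}.
\]
The set $\Omega$ is open and convex. We claim that
\begin{equation}\label{claim}
\varphi\text{ is convex on }\Omega,\qquad\PP\bigl(x^\top\xi>Ts(x)\bigr)\ge\varepsilon^*\ \text{ whenever }s(x)>0.
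\end{equation}
The convexity inequality between $x$ and $x'$ involves only the pair $(x^\top\xi,x'^\top\xi)$. By Proposition \ref{prop:closed}, we may therefore assume $N=2$. This also explains the last sentence of the theorem.

Suppose first that $\xi$ is regular. For linearly independent $x\in\Omega$ and $y$, let $f$ be the density of $(x^\top\xi,y^\top\xi)$, and let $h$ be the associated function \eqref{defh}. As in the computation of Gouri\'eroux, Laurent and Scaillet \cite{GLS},
\[
y^\top\nabla^2\varphi(x)y=\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}\int_\R\int_{1-\epsilon z_2}^\infty f(z_1,z_2)\,dz_1\,dz_2=-h'(1).
\]
This is non-negative by Theorem \ref{thm:decr}. By continuity in $y$, the Hessian is positive semidefinite on $\Omega\setminus\{0\}$. Since $\varphi$ is continuous, it is convex on $\Omega$.

In general, remove from $\xi$ the compensated jumps with $|z|>k$, and add an independent $\mathcal N(0,I_2/k)$ vector. For large $k$, the resulting vectors are regular, belong to $\cD(\alpha,\delta,2K)$ and satisfy (D4). They converge to $\xi$ in $L^1$. If $x^\top\xi$ is constant, it equals $0$ by (D4). Otherwise it has a Gaussian part or, by (D2), an infinite L\'evy measure, so it has no atoms \cite[Theorem 27.4]{Sato}. Hence the approximations of $\varphi$ and $s$ converge pointwise. Convexity and the probability bound of Theorem \ref{thm:decr} pass to the limit, which proves \eqref{claim}.

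If $x\notin\Omega$, then \eqref{claim} gives $\varphi(x)\ge\varepsilon^*>1-p$. Thus $\{\varphi\le1-p\}$ is a convex subset of $\Omega$.

(a) Centering $\xi$ changes $q_p$ by a linear function, so we may assume $\mu=0$. Then (D4) holds. The function $q_p$ is positively homogeneous, and it is non-negative by \eqref{claim}. Its sublevel set $\{q_p\le1\}=\{\varphi\le1-p\}$ is convex. Hence $q_p$ is convex.

(b) Let $\varphi_i$ and $\Omega_i$ correspond to $\xi^i$. The probability in \eqref{CCO} is $\prod_i(1-\varphi_i(x/d_i))$. On $M(p)$ each factor is at least $p$, so $M(p)\subseteq\bigcap_id_i\Omega_i$. On this convex set each factor is concave, and so is the sum of their logarithms.
\end{proof}

\begin{remark}
By (a), the constraint $\PP(a(x)^\top\xi\le g(x))\ge p$ is convex whenever $a$ is affine and $g$ is concave. Individual state and input constraints of a linear system under affine disturbance feedback have this form. If the disturbances are independent and lie in one class $\cD(\alpha,\delta,K)$, then Proposition \ref{prop:closed} shows that one level $p^*$ serves all horizons and all system matrices.
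\end{remark}

\section{Applications and counterexamples}\label{sec:appl}

\begin{corollary}\label{cor:stable}
Let $\alpha\in(1,2)$. Suppose that, in polar coordinates $z=r\vartheta$,
\[
\nu(dz)=k(r,\vartheta)\,r^{-1-\alpha}\,dr\,\varsigma(d\vartheta),
\]
where $\varsigma$ is a finite measure on the unit sphere and $k\ge0$ is non-increasing in $r$. Then $q_p$ is convex for all $p\in(p^*(\alpha,1,1),1)$. At the same levels, $M(p)$ is convex for independent centered rows of this form and $d_i>0$.
\end{corollary}

\begin{proof}
Definition \ref{def:class} holds with $B=\{0\}$ and $\delta=K=1$.
\end{proof}

This includes all $\alpha$-stable vectors, even totally skewed ones, as well as truncated stable vectors and the tempered stable vectors of Rosi\'nski \cite{Ros}. For other families we use the following criterion. It applies, for instance, to the two-sided tempered stable densities $C_\pm|z|^{-1-\delta'}e^{-M_\pm|z|}$ on $\R$ with $C_\pm,M_\pm>0$ and any index $\delta'\in(0,2)$.

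\begin{lemma}\label{lem:density}
Let $\alpha>1$ and $\delta'\in(0,2)$. Suppose that $\nu$ has a density $n$ on $\R^N$ with $C_0^{-1}\le|z|^{N+\delta'}n(z)\le C_0$ for $0<|z|\le r_0$. Suppose also that $r^{N+\alpha}n(r\vartheta)$ is non-increasing on $[r_0,\infty)$ for every unit vector $\vartheta$. Then $\xi\in\cD(\alpha,\min\{1,\delta'\},K)$, where $B$ is the ball of radius $r_0$ and $K=K(N,r_0,\delta',C_0)$.
\end{lemma}

\begin{proof}
For $\lambda\ge1$, the ratio $\lambda^Nn(\lambda z)/n(z)$ is at most $C_0^2\lambda^{-\delta'}$ when $|\lambda z|\le r_0$. When $|z|\ge r_0$, we have $\lambda^Nn(\lambda z)\le\lambda^{-\alpha}n(z)$, which is (D1). Composing the two bounds gives (D2). The lower bound on $n$ gives (D3).
\end{proof}

We use the notation of \cite{ZL26}, in which $\mu$ and $\Sigma$ now denote location and dispersion. The law $GH_N(\lambda,\chi,\psi,\mu,\Sigma,\gamma)$ is that of $\mu+W\gamma+\sqrt W\,\Sigma^{1/2}Z$. Here $\Sigma$ is positive definite, $Z$ is standard normal, and $W$ is independent of $Z$ with density proportional to $w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$.

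\begin{corollary}\label{cor:GH}
Fix $g>0$ and a finite set of triples $(\lambda,\chi,\psi)$, each with $\chi>0$ and with either $\psi>0$, or $\psi=0$ and $\lambda<-2$. Let $\mathcal G$ be the family of GH vectors, of all dimensions, with one of these triples and with $\gamma^\top\Sigma^{-1}\gamma\le g^2$. Then there is $p^*<1$ such that, for all $p\in(p^*,1)$:
\begin{enumerate}
\item[(a)] $q_p$ is convex for every finite sum of affine images of independent members of $\mathcal G$, and in particular for every vector with independent coordinates in $\mathcal G$;
\item[(b)] $M(p)$ is convex for any number of independent rows in $\mathcal G$ with $\psi>0$, $\mu^\top\Sigma^{-1}\mu\le g^2$ and $d_i>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Standardize by $\Sigma^{-1/2}$ and project orthogonally onto a plane, appending a coordinate if $N=1$. This shows that each linear image in $\R^2$ of a member of $\mathcal G$ is a linear image of some $\xi'\sim GH_2(\lambda,\chi,\psi,\mu',I_2,\gamma')$ with $|\gamma'|\le g$. In case (b), also $|\mu'|\le g$. The classes $\cD$ grow as $\alpha$ decreases and $K$ increases. By Proposition \ref{prop:closed} and Theorem \ref{thm:main}, it thus suffices to treat $\xi'$ for one triple, uniformly in $\mu'$ and $\gamma'$.

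The variable $W$ is infinitely divisible, without drift, with L\'evy density $w^{-1}e^{-\psi w/2}k(w)$, where
\[
k(w)=\max\{\lambda,0\}+\int_0^\infty\frac{e^{-wy}\,dy}{\pi^2y\,(J_{|\lambda|}^2+Y_{|\lambda|}^2)(\sqrt{2\chi y})}
\]
and $J_{|\lambda|},Y_{|\lambda|}$ are Bessel functions \cite{EH}. The function $k$ is decreasing. The factor multiplying $e^{-wy}$ is asymptotic to a multiple of $y^{-1/2}$ at infinity and, if $\lambda<0$, to a multiple of $y^{-\lambda-1}$ at zero. Hence $k(w)$ is of order $w^{-1/2}$ as $w\to0$, and for $\lambda<0$ we have $wk'(w)/k(w)\to\lambda$ as $w\to\infty$.

By subordination \cite[Theorem 30.1]{Sato} and a change of variable, the L\'evy density $n$ of $\xi'$ satisfies, for $a>0$,
\begin{equation}\label{GHlevy}
a^2n(az)=a\int_0^\infty\frac{k(aw)}{2\pi w^2}\,e^{-aE(z,w)}\,dw,\qquad E(z,w):=\frac{|z-w\gamma'|^2}{2w}+\frac{\psi w}2.
\end{equation}
In particular, $n(z)$ is comparable to $|z|^{-3}$ on bounded sets, uniformly in $\gamma'$. It remains to check the monotonicity in Lemma \ref{lem:density}.

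If $\psi>0$, then $E(z,w)\ge c_0|z|$ with $c_0:=\sqrt{\psi+g^2}-g$. For $a\ge1$, \eqref{GHlevy} gives $a^2n(az)\le a^{1-c_0|z|}n(z)$. So every $\alpha>1$ is admissible, with $r_0=\max\{1,(\alpha+1)/c_0\}$. In case (b), $|\E\xi'|\le g(1+\E W)$, while $\int_{|z|\le1}(x^\top z)_+^2n(z)\,dz\ge c|x|^2$ with $c$ independent of $\alpha$. Thus (D4) holds once $\alpha$ is large enough.

If $\psi=0$, the logarithmic derivative of \eqref{GHlevy} at $a=1$ is at most $1$ plus the average of $wk'(w)/k(w)\le0$ under the weight
\[
w^{-2}k(w)\exp\bigl(-|z|^2/(2w)-|\gamma'|^2w/2\bigr).
\]
As $|z|\to\infty$, the normalized weight of every bounded interval tends to $0$, uniformly in $|\gamma'|\le g$. The upper limit of the logarithmic derivative is therefore at most $1+\lambda$. Hence every $\alpha\in(1,-\lambda-1)$ is admissible.
\end{proof}

The last result shows the role of (D1). Its first part is a classical property of $1$-stable laws.

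\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] There is an infinitely divisible vector satisfying (D1)--(D3) with $\alpha=1$ for which $q_p$ is non-convex at every $p\in(0,1)$.
\item[(b)] There is a symmetric infinitely divisible vector, satisfying (D2) and (D3) and having all exponential moments, for which $q_p$ is non-convex along a sequence $p\to1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\xi_1,\xi_2$ be independent copies of a $1$-stable variable with L\'evy density $z^{-2}$ on $(0,\infty)$, and take $B=\{0\}$. Then $\xi_1+\xi_2$ has the law of $2\xi_1+2\log2$. Thus $q_p(1,1)>q_p(1,0)+q_p(0,1)$.

(b) Let $L^1,L^2,\dots$ be independent planar L\'evy processes without Gaussian part. Each has independent symmetric coordinates with L\'evy density $\frac12|z|^{-3/2}$ on $[-1,1]$. Put
\[
\xi:=\sum_{k\ge1}a_kL^k(\epsilon_k),\qquad\epsilon_k:=e^{-ka_k}.
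\]
Every partial sum has all exponential moments. We can therefore choose $a_k\uparrow\infty$ inductively so that
\[
\PP\Bigl(\Bigl|\sum_{j<k}a_jL^j(\epsilon_j)\Bigr|>\frac{a_k}k\Bigr)\le\frac{\epsilon_k}k,\qquad a_k^2\epsilon_k\le2^{-k}\epsilon_{k-1}\qquad(k\ge2).
\]
The series converges in $L^2$, and the sum of the terms after the $k$-th has second moment $o(\epsilon_k)$. The vector $\xi$ satisfies (D2) with $\delta=1/2$, and (D3) for the unit disc and large $K$. It has all exponential moments because $\sum_k\epsilon_ka_k^2e^{ua_k}<\infty$ for every $u$.

Outside an event of probability $o(\epsilon_k)$, we have $|\xi/a_k-L^k(\epsilon_k)|\le1/k+1/a_k$. The small-time asymptotics of L\'evy processes \cite[Corollary 8.9]{Sato} then give, for $x_1,x_2\ge0$,
\[
\epsilon_k^{-1}\,\PP(x^\top\xi>a_k)\to(\sqrt{x_1}-1)_++(\sqrt{x_2}-1)_+.
\]
The limit is $\sqrt8-1<1.9$ at $(8,0)$ and $(0,8)$, and it is $2$ at their midpoint. Hence $\{q_p\le a_k\}$ is non-convex for $p=1-1.9\,\epsilon_k$ and large $k$.
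\end{proof}

\section{Conclusion}

We have shown that a decreasing property of the L\'evy measure yields eventual convexity of linear chance constraints with skewed random coefficients. The threshold is independent of the dimension, the number of independent factors and the number of independent rows. Three questions remain open here. The proof uses compactness and gives no numerical value of $p^*$. Corollary \ref{cor:GH} does not cover the boundary cases $\chi=0$ (variance gamma) and $\psi=0$ with $\lambda\ge-2$. Joint constraints with dependent rows are not treated.

\end{document}
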